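\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,enumitem,longtable,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\tb}{\bar\theta^*}

\title{A Short Proof and Correction of the Solution Accuracy Bound\\ for Root Finding Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider calibrating a computer model by finding a root of its average signed residual. The solution accuracy bound of Jeon and Shashaani controls the distance from this solution to the least-squares parameter. We derive such bounds in a few lines by passing through the nearest root of the expected residual. The published statement cannot be proved unchanged: a counterexample shows that its hypotheses do not give the quadratic growth it relies on, and that even with this growth it can fail at every sample size. Assuming the growth, we prove the published inequality for every dataset with a larger prefactor, which is optimal. We also prove it with the published prefactor and a corrected variance term. Lastly, we show that the inequality holds exactly as published, and even with all its sampling error terms deleted, almost surely for all large samples. The first and last results need no derivatives and no Lipschitz conditions.
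\end{abstract}

\section{Introduction}
A computer model is useful for prediction once its parameters have been fitted to observations of the real system. Established approaches to this \emph{calibration problem} include Bayesian inference \cite{ko} and least-squares or $L_2$ fitting \cite{tw}. Jeon and Shashaani \cite{js24,js} instead search for a root of the average signed residual, since sign changes show where to look.

This replaces the objective, so one must ask how far the solution moves. Their answer is the solution accuracy bound \cite[Thm.~6]{js}, the main accuracy result of that paper. The only proof we know is theirs \cite[App.~A]{js}. It splits the objective into three terms and splits the third again by the law of total variance. Our objective is a shorter argument, together with an exact account of what must be corrected in the statement.

\subsection{Problem Statement}
Let $\Theta\subset\mathbb{R}^{m_\theta}$ be compact, let $h(X;\theta)\in\mathbb{R}^{m_y}$ be the model output, and let $Y$ be the real response. Define the residual $R(\theta):=Y-h(X;\theta)$, its average $S(\theta):=\one^\top R(\theta)/m_y$, and
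\[
 \bar f(\theta):=\frac{\E\|R(\theta)\|^2}{m_y},\qquad
 \tilde f(\theta):=\E[S(\theta)],\qquad
 v(\theta):=\mathrm{Var}(S(\theta)),\qquad
 \delta(\theta):=\bar f(\theta)-\E[S(\theta)^2].
\]
The \emph{spatial variability} $\delta$ is nonnegative by the Cauchy--Schwarz inequality. As in \cite{js}, these definitions give
\begin{equation}\label{eq:dec}
 \bar f=\tilde f^{\,2}+\delta+v .
\end{equation}
Let $\tb$ minimize $\bar f$, and let $\Theta^*$ be the set of roots of $\tilde f$. The dataset consists of the first $n$ terms of an i.i.d.\ sequence distributed as $(X,Y)$. Write $\tilde f_n$ for the sample average of $S$, put $\Theta_n^*:=\arg\min_\Theta|\tilde f_n|$, and let $\theta_n^*$ be any measurable selection from $\Theta_n^*$. Set
\[
 \Delta_n:=\dist(\tb,\Theta_n^*),\qquad d_n:=\dist(\theta_n^*,\Theta^*).
\]
The solution accuracy bound asserts that
\begin{equation}\label{eq:js}\tag{JS}
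 \Delta_n^2\le\frac{2}{\ell_C}\,Q_n,\qquad
 Q_n:=\ell_E^2d_n^2+\sup_{\Theta^*}\delta+\ell_\delta d_n+\sup_{\Theta^*}v
 +\ell_V\E[d_n]+\ell_E^2\E[d_n^2].
\end{equation}
Here $\ell_E,\ell_\delta,\ell_V$ are Lipschitz constants of $\tilde f,\delta,v$, and $\ell_C$ is meant to be a quadratic growth constant of $\bar f$.

\subsection{Proposed Argument and Necessary Corrections}\label{sec:corr}
At a root, \eqref{eq:dec} says that $\delta+v$ is the objective itself. Hence
\begin{equation}\label{eq:B}
 B:=\sup_{\Theta^*}(\delta+v)=\sup_{\Theta^*}\bar f,
 \qquad\text{and}\qquad \ell_E^2d_n^2+B\le Q_n .
\end{equation}
Quadratic growth therefore puts every root within $\sqrt{2B/\ell_C}$ of $\tb$, and $\theta_n^*$ is within $d_n$ of a root. The triangle inequality now bounds $\Delta_n$, without any estimate of a mean or a variance at the random point $\theta_n^*$.

We do not prove \eqref{eq:js} under its printed hypotheses for every sample, because that claim is false. There are two independent reasons.
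\begin{enumerate}[label=(\alph*)]
\item \emph{The growth constant.} Let $J$ be the Jacobian of $h$ in $\theta$, and let $M:=\sum_i[R]_i\nabla_\theta^2[h]_i$. In \cite[Cor.~2]{js} the constant is $\ell_C=2(\bar u-\E[U])/m_y$, where $\bar u\le\inf_\Theta\lambda_{\min}(\E[J^\top J])$. Its derivation needs $U$ to bound $\|M\|_F$, whereas \cite[Assumption~1(d)]{js} makes $U$ bound $\|J^\top J-M\|_F$. We assume the growth directly, and also prove it, with the same constant, from the repaired hypothesis.
\item \emph{The variance term.} Evaluating \eqref{eq:dec} at $\theta_n^*$ produces the random variable $v(\theta_n^*)$. The law of total variance is applied in \cite{js} as if this were the unconditional variance of $S(\theta_n^*)$. That step is the source of the two expectations in $Q_n$.
\end{enumerate}

\subsection{Contributions and Paper Organization}
Inequality \eqref{eq:js} has three features: the prefactor $2/\ell_C$, the expression $Q_n$, and validity at every sample size. Under quadratic growth, we show that any two can be kept, and that all three cannot. The convergence rate and the expected bound that \cite{js} deduces from \eqref{eq:js} are both recovered in stronger form.

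The tools are classical. Converting objective gaps into distances by quadratic growth is standard in stability analysis \cite{sh,bs}. Growth at the roots is also noted in \cite[after Cor.~2]{js}, though it is not used there to prove \eqref{eq:js}. Part (b) of our Theorem~\ref{thm:main} is the argument of \cite{js} with the faulty step removed, and our consistency proof is Wald's covering argument \cite{wald}, \cite[Thm.~5.14]{vdv}. What we add is the route through the nearest root in parts (a) and (c), and the example showing that the corrections are necessary.

Section~\ref{sec:acc} states the bounds, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:con} concludes. The main proof is in Appendix~\ref{app:main}. No result of \cite{js} is used.

\subsection*{List of Notations}
\begin{longtable}{r@{\;$\hat{=}$\;}l}
$\tb$ & minimizer of the least-squares objective $\bar f$\\
$\Theta^*,\ \Theta_n^*$ & roots of $\tilde f$, minimizers of $|\tilde f_n|$\\
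$\Delta_n,\ d_n$ & distance from $\tb$ to $\Theta_n^*$, distance from $\theta_n^*$ to $\Theta^*$\\
$\delta,\ v$ & spatial variability, variance of the averaged residual\\
$B,\ Q_n$ & the quantities defined in \eqref{eq:B} and \eqref{eq:js}
\end{longtable}

\section{Solution Accuracy through the Nearest Root}\label{sec:acc}
We work under the following conditions.

\begin{assumption}[Basic Conditions on the Calibration Problem]\label{as:basic}~
\begin{enumerate}[label=(\alph*)]
\item $R(\theta)$ is continuous in $\theta$, and $\sup_\Theta\|R\|^2\le W$ for an integrable random variable $W$.
\item $\tilde f$ has a root in $\Theta$.
\item For some $\ell_C>0$, we have $\bar f(\theta)-\bar f(\tb)\ge\frac{\ell_C}{2}\|\theta-\tb\|^2$ on $\Theta$.
\end{enumerate}
\end{assumption}

By (a) and dominated convergence, $\bar f$ and $\tilde f$ are continuous, so $\Theta^*$ is compact and $B$ is finite. Parts (a) and (b) are among the hypotheses of \cite[Thm.~6]{js}, and (c) is the inequality with which its proof starts. For completeness, we record that (c) follows once the role of $U$ is repaired and $\Theta$ is convex. This is the usual small-residual condition of nonlinear least squares \cite[Ch.~10]{nw}.

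\begin{proposition}[Sufficient Condition for Quadratic Growth]\label{prop:growth}
Suppose that Assumption~\ref{as:basic}(a) holds, $\Theta$ is convex, and $h(X;\cdot)$ is twice continuously differentiable. Suppose also that, throughout $\Theta$,
\[
 \|J^\top R\|\le V,\qquad \|M\|_F\le U,\qquad \lambda_{\min}(\E[J^\top J])\ge\bar u>\E[U],
\]
where $U$ and $V$ are integrable. Then Assumption~\ref{as:basic}(c) holds with $\ell_C=2(\bar u-\E[U])/m_y$.
\end{proposition}

The proof is in Appendix~\ref{app:growth}. The next fact, proved in Appendix~\ref{app:cons}, is needed only for the large-sample part of the theorem.

\begin{proposition}[Consistency of the Sample Solutions]\label{prop:cons}
Under Assumption~\ref{as:basic}(a) and (b), fix $\eta>0$. The event that $\dist(\theta,\Theta^*)<\eta$ for every $\theta\in\Theta_n^*$ has probability $1-O(n^{-1})$, and almost surely it occurs for all large $n$.
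\end{proposition}

One part of the theorem also uses the Lipschitz hypotheses of \cite{js}.

\begin{assumption}[Lipschitz Conditions]\label{as:lip}
The functions $\tilde f$, $\delta$ and $v$ are Lipschitz on $\Theta$, with constants $\ell_E$, $\ell_\delta$ and $\ell_V$.
\end{assumption}

Where Assumption~\ref{as:lip} is not invoked, these constants may be arbitrary nonnegative numbers.

\begin{theorem}[Solution Accuracy Bound]\label{thm:main}
Suppose that Assumption~\ref{as:basic} holds.
\begin{enumerate}[label=(\alph*)]
\item If $\ell_E>0$, then for every $n$ and every dataset,
\[
 \Delta_n^2\le\Big(\frac{2}{\ell_C}+\frac1{\ell_E^2}\Big)\big(\ell_E^2d_n^2+B\big)
 \le\Big(\frac{2}{\ell_C}+\frac1{\ell_E^2}\Big)Q_n .
\]
\item If Assumption~\ref{as:lip} holds, then for every $n$ and every dataset,
\[
 \Delta_n^2\le\frac{2}{\ell_C}\big(\ell_E^2d_n^2+B+\ell_\delta d_n+\ell_Vd_n\big).
\]
In particular, \eqref{eq:js} holds with its last two terms replaced by $\ell_Vd_n$.
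\item With probability $1-O(n^{-1})$, and almost surely for all large $n$,
\[
 \Delta_n^2\le\frac{2}{\ell_C}\,B .
\]
On this event, \eqref{eq:js} holds exactly as written.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (c) strengthens \cite[Cor.~7]{js}, which asserts $\Delta_n^2\le 2B/\ell_C+O_p(n^{-1/2})$. The remainder is eventually zero, and neither a convergence rate nor a moment condition for $d_n$ is required. The published inequality also holds on average at every sample size.

\begin{corollary}[Expected Solution Accuracy]\label{cor:exp}
Under Assumptions~\ref{as:basic} and~\ref{as:lip}, for every $n$,
\[
 \E[\Delta_n^2]\le\frac{2}{\ell_C}\big(\ell_E^2\E[d_n^2]+B+(\ell_\delta+\ell_V)\E[d_n]\big)\le\frac{2}{\ell_C}\E[Q_n].
\]
\end{corollary}
\begin{proof}
Take expectations in Theorem~\ref{thm:main}(b), and use $B\le\sup_{\Theta^*}\delta+\sup_{\Theta^*}v$.
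\end{proof}

Since $\E[d_n]\le\E[d_n^2]^{1/2}$, this gives the bound of \cite[Cor.~8]{js} with its coefficient $2\ell_E^2$ halved.

\section{Counterexample and Sharpness}\label{sec:ex}
In this section, one family of models shows that both corrections of Section~\ref{sec:corr} are needed. Fix $\varepsilon\in(0,1)$ and $b,k>0$, and take $\Theta=[-1,b]$ and $m_y=3$. Let $X$ and $\zeta$ be independent. Each of the values $X=\pm\varepsilon^{-2}$ has probability $\varepsilon^4/2$, each of the values $\zeta=\pm\varepsilon b$ has probability $\varepsilon/2$, and both variables are otherwise zero.

Choose $e_1,e_2\in\mathbb{R}^3$ so that $\one,e_1,e_2$ are orthogonal with squared length $3$. Put $c(s):=e_1\cos s+e_2\sin s$ and
\begin{equation}\label{eq:model}
 Y:=\zeta\one,\qquad h(X;\theta):=\big(\varepsilon\theta+X(1+\theta)\big)\one+\varepsilon\,c(k\theta).
\end{equation}
The rare values of $\zeta$ can move the sample root far away while $\E[d_n]$ stays small. The frequency $k$ changes the growth constant claimed in \cite{js} but changes none of the objectives.

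\begin{proposition}[Necessity of the Corrections]\label{prop:ex}
Each of the following occurs for a model that satisfies all the hypotheses of \cite[Thm.~6]{js}, with $\ell_C$ computed as in that paper.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, \eqref{eq:js} fails for all large $n$.
\item Given any $\ell_C,\ell_E>0$ and any $\kappa<2/\ell_C+1/\ell_E^2$, Assumptions~\ref{as:basic} and~\ref{as:lip} also hold with these constants, and yet
\[
 \mathbb{P}\big(\Delta_n^2>\kappa Q_n\big)>0\qquad\text{for every }n\ge1 .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ex}. By (a), the printed hypotheses cannot replace quadratic growth. By (b) with $\kappa=2/\ell_C$, adding quadratic growth does not make \eqref{eq:js} an almost sure bound at any fixed sample size. Part (b) also shows that the prefactor in Theorem~\ref{thm:main}(a) is the smallest valid one that depends only on $\ell_C$ and $\ell_E$.

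\section{Conclusion}\label{sec:con}
The accuracy of root finding calibration follows from quadratic growth at the nearest root and the triangle inequality. This gives the published expression with its optimal prefactor for every dataset, and the published inequality itself for all large samples.

We end with two remarks. First, the proofs of Theorem~\ref{thm:main}(a) and (b) never use how $\Theta_n^*$ was obtained. They apply equally to solutions returned by a kriging or stochastic kriging metamodel. Second, the results of \cite{js} on acquisition functions in the absence of a root are a separate matter, which we have not addressed.

\appendix

\section{Proof of Solution Accuracy Bound}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z\in\Theta^*$ be a root nearest to $\theta_n^*$. By \eqref{eq:B}, $\bar f(z)\le B$. The triangle inequality and quadratic growth at $z$ give
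\begin{equation}\label{eq:key}
 \Delta_n\le\|\theta_n^*-z\|+\|z-\tb\|\le d_n+\rho,
 \qquad \rho:=\sqrt{2\big(B-\bar f(\tb)\big)/\ell_C}\,.
\end{equation}

(a) Since $\bar f(\tb)\ge0$, \eqref{eq:key} gives $\Delta_n\le\ell_E^{-1}\cdot\ell_Ed_n+\sqrt{2/\ell_C}\cdot\sqrt B$. Apply the Cauchy--Schwarz inequality and then \eqref{eq:B}.

(b) We have $\tilde f(z)=0$ and $(\delta+v)(z)\le B$. Quadratic growth, \eqref{eq:dec} and Assumption~\ref{as:lip} give
\[
 \frac{\ell_C}{2}\Delta_n^2\le\bar f(\theta_n^*)=\tilde f(\theta_n^*)^2+(\delta+v)(\theta_n^*)
 \le\ell_E^2d_n^2+B+(\ell_\delta+\ell_V)d_n .
\]

(c) If $\bar f(\tb)=0$, then $R(\tb)=0$ almost surely, so almost surely $\tb\in\Theta_n^*$ and $\Delta_n=0$ for every $n$. Otherwise $\eta:=\sqrt{2B/\ell_C}-\rho$ is positive. By \eqref{eq:key}, the claim holds whenever $d_n<\eta$, and Proposition~\ref{prop:cons} applies. Finally, $B\le Q_n$ by \eqref{eq:B}.
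\end{proof}

\section{Proof of Quadratic Growth}\label{app:growth}
\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Fix $\theta\in\Theta$, and put $w:=\theta-\tb$ and $\varphi(s):=\|R(\tb+sw)\|^2$ for $s\in[0,1]$. Then
\[
 |\varphi'|\le2V\|w\|,\qquad
 \varphi''=2\|Jw\|^2-2w^\top Mw\ge2\|Jw\|^2-2U\|w\|^2 .
\]
Since $\E[\varphi(s)]$ is smallest at $s=0$, dominated convergence gives $\E[\varphi'(0)]\ge0$. Since $\varphi''$ has an integrable lower bound, we may take expectations inside the integral in Taylor's formula:
\[
 m_y\big(\bar f(\theta)-\bar f(\tb)\big)
 =\E[\varphi'(0)]+\int_0^1(1-s)\,\E[\varphi''(s)]\,ds
 \ge(\bar u-\E[U])\|w\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Consistency}\label{app:cons}
\begin{proof}[Proof of Proposition~\ref{prop:cons}]
The set $K:=\{\theta\in\Theta:\dist(\theta,\Theta^*)\ge\eta\}$ is compact, and we may assume that it is nonempty. For $t\in K$, let $\sigma_t\in\{-1,1\}$ be the sign of $\tilde f(t)$. Since $S$ is continuous and $|S|\le\sqrt W$, dominated convergence gives a relatively open neighborhood $N_t$ of $t$ in $\Theta$ such that $Z_t:=\inf_{\theta\in N_t}\sigma_tS(\theta)$ has positive mean. Cover $K$ by $N_{t_1},\dots,N_{t_q}$, put $\gamma:=\frac12\min_i\E[Z_{t_i}]$, and fix a root $z$.

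Suppose that the sample averages of $Z_{t_1},\dots,Z_{t_q}$ and $S(z)$ each differ from their means by less than $\gamma$. Then $|\tilde f_n|>\gamma$ on $K$ while $|\tilde f_n(z)|<\gamma$, so $\Theta_n^*$ misses $K$. By the strong law of large numbers, this happens almost surely for all large $n$. By Chebyshev's inequality, it fails with probability at most $(q+1)\E[W]/(n\gamma^2)$.
\end{proof}

\section{Proof of Necessity of the Corrections}\label{app:ex}
\begin{proof}[Proof of Proposition~\ref{prop:ex}]
In the model \eqref{eq:model}, $S(\theta)=\zeta-\varepsilon\theta-X(1+\theta)$ and $R(\theta)=S(\theta)\one-\varepsilon c(k\theta)$. Both $X$ and $\zeta$ have mean zero, with $\E[X^2]=1$ and $\E[\zeta^2]=\varepsilon^3b^2$. Hence
\[
 \tilde f(\theta)=-\varepsilon\theta,\qquad \delta(\theta)=\varepsilon^2,\qquad v(\theta)=(1+\theta)^2+\varepsilon^3b^2,
\]
and so
\begin{equation}\label{eq:exgrowth}
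 \Theta^*=\{0\},\qquad \tb=-\frac1{1+\varepsilon^2},\qquad
 \bar f(\theta)-\bar f(\tb)=(1+\varepsilon^2)(\theta-\tb)^2 .
\end{equation}

We first check Assumptions 1 and 2 of \cite{js}, using the labels of that paper. The smoothness and integrability conditions 1(a)--(c) and 2(c)--(d) hold because $h$ is smooth, $\Theta$ is a compact interval and $(X,Y)$ takes finitely many values. The root conditions 2(a)--(b) hold because $|\tilde f(\theta)|=\varepsilon|\theta|$. The Lipschitz conditions 2(e)--(g) hold with $\ell_V=2(1+b)$, $\ell_\delta=0$ and any $\ell_E\ge\varepsilon$. Lastly,
\[
 J^\top J=3(\varepsilon+X)^2+3\varepsilon^2k^2,\qquad M=3\varepsilon^2k^2 .
\]
Thus 1(d)--(e) hold with $U=3(\varepsilon+X)^2$ and $\bar u=\E[U]+3\varepsilon^2k^2$, and the constant of \cite{js} is $\ell_C=2\varepsilon^2k^2$.

(a) Fix $\varepsilon$, $b$ and $\ell_E\ge\varepsilon$. By Proposition~\ref{prop:cons}, $\Delta_n\to|\tb|>1/2$ almost surely. Since $d_n\le1+b$, the quantity $Q_n$ is bounded by a constant independent of $n$ and $k$. For large $k$ we therefore have $2Q_n/\ell_C<1/4$ for all $n$, which proves (a).

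(b) Multiplying $Y$ and $h$ by $s>0$ multiplies $\ell_C$, $\ell_E^2$ and $Q_n$ by $s^2$ and leaves $\Delta_n$ unchanged. We may therefore assume that the prescribed $\ell_C$ is $2$. Take $b=\ell_E^{-2}$, $\varepsilon\le\ell_E$ and $k=1/\varepsilon$. Then the constant of \cite{js} equals $2$, and by \eqref{eq:exgrowth} it is a valid growth constant.

Let $\xi_n:=\sup_\Theta|\tilde f_n-\tilde f|$. Since $|\tilde f_n(\theta_n^*)|\le|\tilde f_n(0)|\le\xi_n$, we have $\varepsilon d_n=|\tilde f(\theta_n^*)|\le2\xi_n$. Moreover,
\[
 \E[\xi_n]\le\E|\zeta|+(1+b)\E|X|=(1+2b)\varepsilon^2 .
\]
Hence $\E[d_n]$ and $\E[d_n^2]\le(1+b)\E[d_n]$ are $O(\varepsilon)$, uniformly in $n$.

With positive probability, all $n$ observations have $X=0$ and $\zeta=\varepsilon b$. On this event $\tilde f_n(\theta)=\varepsilon(b-\theta)$, so $\Theta_n^*=\{b\}$ and
\[
 \Delta_n=b+\frac1{1+\varepsilon^2},\qquad Q_n=\ell_E^2b^2+1+O(\varepsilon)=b+1+O(\varepsilon).
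\]
As $\varepsilon\to0$, the ratio $\Delta_n^2/Q_n$ on this event tends to $1+b=2/\ell_C+1/\ell_E^2$, uniformly in $n$. A sufficiently small $\varepsilon$ makes it exceed $\kappa$ for every $n$.
\end{proof}

\end{document}
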